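# Exponential Loss and a Sharp Replay Threshold in Online LogDet Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEGO algorithm of Jain, Kulis, Dhillon and Grauman learns a Mahalanobis matrix by changing its inverse along each new constraint. Its stated loss bound is linear in the LogDet divergence $D$ between the target and the initial matrix. We show that this bound fails on noiseless data, and that no choice of step sizes restores it. We consider all deterministic learners that change the inverse along the current constraint and $m$ stored constraints, and that predict with the resulting metric. For dimension $d\ge4$ and $m\le d(d+1)/2-2$, we determine the optimal worst-case loss exactly, under a mild sign condition on the initial error. For a target of unit norm it is asymptotic to $\frac12e^{2D+2}$. Without the sign condition, the lower bound holds with $(1-2/d)D$ in place of $D$. For initial matrices of norm at most one, storing one more constraint lowers the loss to $O(D^3/\log D)$. On an explicit family of instances, unlimited storage does no better. We also show that learners that store nothing, but may rescale their matrix, can be made to suffer loss linear in the horizon for exponentially long horizons.

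## 1 Introduction

An online metric learner receives distance constraints one at a time and maintains a positive definite matrix. LogDet regularization suits this task because it gives a rank-one update that preserves definiteness. Jain et al. [8] use it in their LogDet Exact Gradient Online (LEGO) algorithm, which needs no eigenvectors, and they build an online hashing scheme on the same update. For a fixed learning rate and bounded noiseless data, their Theorem 2.5 asserts a total squared loss of $O(D)$, where $D$ is the divergence between the target and the initial matrix.

We ask how good an update of this form can be. We let the learner choose its step sizes in any way. We also let it keep a buffer of $m$ constraints of its choice, along which it may update again at any time. Write $N=d(d+1)/2$ for the number of constraints needed to determine the target. The results are as follows, for deterministic learners and matrices $A_0,A^*\preceq I$.

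| Update directions | Optimal worst-case noiseless loss | Scope |
|---|---|---|
| Current constraint and $m\le N-2$ stored ones | $(\frac12+o(1))\Vert A^*\Vert_2^2\,e^{2D+2}$ | Every instance with $d\ge4$ that meets a sign condition (Theorem 2.6) |
| Current constraint and $m\ge N-1$ stored ones | $\Theta(D^3/\log D)$ | Worst case over instances and dimensions (Theorem 3.3) |

The first value is attained by projecting onto the current constraint alone. Thus the first $N-2$ buffer slots are worth nothing in the worst case, while the next one removes the exponential. In particular, the bound stated in [8] is false.

Our proof uses long sequences of nearly dependent constraints. For learners without a buffer, Section 4 gives a second proof that works at every horizon and also allows rescaling. It covers every coordinate-free rule that computes the next matrix from the current matrix and constraint. By contrast, one eigenvector computation per step gives loss $O(D)$.

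### 1.1 Related Work

POLA [12] uses Frobenius regularization and an eigenvector projection. LogDet updates were introduced to online metric learning in [5, 7], and the bound in [5] depends on the input sequence through its step sizes. A main goal of [8] was to remove that dependence. Theorem 2.6 shows that this cannot be done at less than exponential cost. Kulis and Bartlett [10] later gave a general regret analysis of implicit updates and applied it to metric learning; see [2] for a survey. Theorem 4.3 shows that a bound $C\sqrt T$ for an unprojected rank-one update needs $C=e^{\Omega(d)}$, unless it assumes bounded predictions or a similar restriction. LogDet methods that optimize over a prescribed decision set, such as [11], are outside our class.

Lower bounds against all algorithms that stay in the span of the instances go back to Kivinen, Warmuth and Auer [9] and Warmuth and Vishwanathan [14]. For invariant algorithms, see also [13]. Those results concern sample efficiency on sparse targets.

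We borrow three other ideas. Many nearly parallel projections can rotate a vector while barely shortening it. This is known from the quantum Zeno effect [1] and appears in the forgetting examples of Evron et al. [6]. The Pythagorean identity and the projection step for Bregman divergences are standard [4]. Finally, Burg entropy estimates are known to concentrate mass [3], an effect we exploit in Section 3. The main new ingredient is a family of constraints that can be rotated whichever $N-2$ of them the learner retains. We know of no earlier lower bounds of this kind for LogDet learners.

## 2 Learning with a Bounded Buffer

We first define the class of learners, and then compute its optimal loss.

### 2.1 Formulation and Algorithms

We use the model of [8] with the data radius scaled to one. Fix an initial matrix $A_0\succ0$ and a target $0\prec A^*\preceq I$. At step $t$ the learner receives the difference $z_t\neq0$ of two points, with $\|z_t\|\le1$. It predicts $\hat y_t=z_t^TA_tz_t$, observes $y_t=z_t^TA^*z_t$, and loses $\frac12(\hat y_t-y_t)^2$. Its *worst-case loss* is the supremum of the total loss over all finite sequences. Write $B_t=A_t^{-1}$.

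An *$m$-replay learner* keeps a buffer $S_t$ of at most $m$ vectors, with $S_0=\emptyset$. It chooses $B_{t+1}\succ0$ and $S_{t+1}$ subject to

$$B_{t+1}-B_t\in\operatorname{span}\{zz^T:z\in S_t\cup\{z_t\}\},\qquad S_{t+1}\subseteq S_t\cup\{z_t\}.$$

These choices are deterministic but otherwise arbitrary. They may depend on the whole history and even on $A^*$, although the learners in our upper bounds do not know $A^*$. Let $\mathcal L_m$ be the infimum of the worst-case loss over such learners, for the given $A_0$ and $A^*$. LEGO and online ITML [5] have $m=0$.

We use the trace inner product and the Frobenius norm on symmetric matrices. For $B\succ0$, put

$$f(B)=D_{\ell d}(A^*,B^{-1})=\langle A^*,B\rangle-\log\det(A^*B)-d,\qquad D=f(B_0).$$

The function $f$ has a positive definite Hessian, compact sublevel sets, and gradient $A^*-B^{-1}$. Let $s$ be the largest eigenvalue of $A^*$, and let $w$ be any corresponding unit eigenvector.

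Let $h(r)=1/r+\log r-1$. For $\delta\ge0$, let $\Lambda(\delta)\ge1$ solve $h(\Lambda)=\delta$, and define

$$W(\delta)=\tfrac12(\Lambda(\delta)-1)^2.$$

Then $W(0)=0$ and $W'=\Lambda^2$, so $W$ is increasing and convex. Also $W(\delta)\sim\frac12e^{2\delta+2}$ as $\delta\to\infty$.

For a single constraint and $u>0$, let $B(u)=B_t+(1/u-1/\hat y_t)z_tz_t^T$. By the Sherman–Morrison formula and the determinant lemma, $B(u)$ is positive definite, its inverse predicts $u$ on $z_t$, and

$$f(B(u))=f(B(y_t))+h(u/y_t).\tag{2.1}$$

LEGO with rate $\eta$ sets $B_{t+1}=B(\bar y)$, where $1/\bar y-1/\hat y_t=\eta(\bar y-y_t)$. Hence $\bar y$ lies between $y_t$ and $\hat y_t$. We write $\eta=\infty$ for the exact projection $\bar y=y_t$.

**Theorem 2.1.** *For $0<\eta\le\infty$, the worst-case noiseless loss of LEGO is at most $s^2W(D)+D/(2\eta)$.*

*Proof.* Put $D_t=f(B_t)$ and $\phi(u)=f(B(u))$, so that $\phi'(u)=(u-y_t)/u^2$. As $u$ moves from $\bar y$ to $\hat y_t$, the value $\phi(u)$ increases from $D_{t+1}$ to $D_t$. For finite $\eta$,

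$$D_t-D_{t+1}\ge(\bar y-y_t)(1/\bar y-1/\hat y_t)=\eta(\bar y-y_t)^2.$$

For all $\eta$ we therefore have

$$\tfrac12(\hat y_t-y_t)^2=\tfrac12(\bar y-y_t)^2+\int_{\bar y}^{\hat y_t}u^2\,d\phi(u)\le\frac{D_t-D_{t+1}}{2\eta}+\int_{\bar y}^{\hat y_t}u^2\,d\phi(u).\tag{2.2}$$

By (2.1), $h(u/y_t)\le\phi(u)$. Since $y_t\le s$, this gives $u\le s\Lambda(\phi(u))$. The integral is thus at most $s^2(W(D_t)-W(D_{t+1}))$. Sum over $t$. □

### 2.2 Analysis

We now show that no buffer of size $N-2$ improves on exact projection. The adversary moves the learner almost along a level set of $f$, until all the divergence sits in the direction $w$. Vectors constructed below are normalized before they are presented.

The first lemma takes the step sizes out of the learner's hands.

**Lemma 2.2.** *Suppose a replay learner has finite worst-case loss, and its buffer at time $t$ is contained in a finite set $Z$. Let $V=\operatorname{span}\{zz^T:z\in Z\}$, and let $\hat B$ minimize $f$ on $B_t+V$. Presenting vectors from $Z$ keeps the inverse matrix in $B_t+V$, and can bring it arbitrarily close to $\hat B$ in finitely many steps.*

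*Proof.* The first claim follows from the definition. For the second, always present the vector of $Z$ with the largest absolute error. The total loss is bounded, so all errors on $Z$ tend to zero. These errors are $-\langle\nabla f(B),zz^T\rangle$, so the projection of the gradient onto $V$ tends to zero.

For small $\rho>0$, let $c>0$ be the minimum of $f-f(\hat B)$ on the sphere of radius $\rho$ about $\hat B$ in $\hat B+V$. By convexity, the projected gradient has norm at least $c/\rho$ on and outside this sphere. The iterates therefore eventually lie inside it. □

We next construct $N-1$ constraints that span a hyperplane, with the property that moving any one of them turns the hyperplane in almost the same way. Call a pair of symmetric matrices $E_0,E_1$ *admissible* if:

1. after a common congruence, both are diagonal and some entrywise positive vector is orthogonal to both diagonals;
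2. every nontrivial linear combination of them has rank at least three.

Let $E_\theta=(1-\theta)E_0+\theta E_1$. Let $\Delta$ be the set of nonnegative $\tau\in\mathbb R^{N-1}$ with $|\tau|=\sum_j\tau_j\le1$.

**Lemma 2.3.** *Let $E_0,E_1$ be admissible and let $\gamma>0$. There are curves $z_1,\dots,z_{N-1}:[0,1]\to\mathbb R^d$ and a Lipschitz, nowhere zero map $M$ from $\Delta$ to the symmetric matrices such that, for all $\tau\in\Delta$,*

$$\operatorname{span}\{z_j(\tau_j)z_j(\tau_j)^T\}_{j=1}^{N-1}=M(\tau)^\perp,\qquad\|M(\tau)-E_{|\tau|}\|\le\gamma.$$

*Proof.* Since $\gamma$ is arbitrary, the claim is invariant under congruence. We may thus assume that $E_0,E_1$ are diagonal. Let $P$ be their span. Let $Q\subset\mathbb R^d$ be the orthogonal complement of their diagonals, and let $Q_+$ be the set of positive vectors in $Q$. Square roots of vectors are taken entrywise.

*Step 1: the matrices $\sqrt x\sqrt x^{\,T}$ with $x\in Q_+$ span $P^\perp$.* They clearly lie in $P^\perp$. Suppose a symmetric $H$ satisfies

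$$\sum_{i,k}H_{ik}\sqrt{x_i}\sqrt{x_k}=0\quad\text{on }Q_+.$$

By the rank condition, the coordinates $x_i$ are nonzero, pairwise nonproportional linear forms on $Q$. Their zero sets are therefore distinct hyperplanes in the complexification of $Q$. Analytic continuation around one of these hyperplanes changes the sign of just one square root. The identity thus holds for all choices of signs. Averaging over signs, with and without the product of the $i$th and $k$th signs as a weight, gives $H_{ik}=0$ for $i\ne k$ and $\sum_iH_{ii}x_i=0$ on $Q$. Hence $H\in P$.

*Step 2: base points.* By Step 1, the determinant of $N-2$ such matrices, in a basis of $P^\perp$, is a nonzero analytic function on the connected set $Q_+^{N-2}$. A finite product of nonzero analytic functions on a connected domain is nonzero. We can therefore choose $x^1,\dots,x^{N-1}\in Q_+$ so that any $N-2$ of the corresponding matrices form a basis of $P^\perp$. There is then a relation

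$$\sum_jc_j\sqrt{x^j}\sqrt{x^j}^{\,T}=0\qquad\text{with every }c_j\ne0.$$

*Step 3: the curves.* Choose $r_0,r_1\in\mathbb R^d$ such that $\operatorname{diag}(E_a)^Tr_b$ is $1$ for $a=b$ and $0$ otherwise. For small $\epsilon$, define

$$z_j(\tau_j)=\sqrt{x^j+\frac{\epsilon}{c_j}\Big(\frac{r_1}{N-1}-\tau_j(r_0+r_1)\Big)},\qquad\Xi=\frac1\epsilon\sum_jc_j\,z_j(\tau_j)z_j(\tau_j)^T.$$

The sum vanishes at $\epsilon=0$, so $\Xi$ extends to a smooth function of $(\epsilon,\tau)$ there. Direct calculation gives

$$\langle\Xi,E_0\rangle=-|\tau|,\qquad\langle\Xi,E_1\rangle=1-|\tau|.$$

Thus $\Xi\notin P^\perp$ and $\Xi\perp E_{|\tau|}$.

At $\epsilon=0$, the matrices $z_1z_1^T,\dots,z_{N-2}z_{N-2}^T,\Xi$ consequently form a basis of $E_{|\tau|}^\perp$. Since $\Delta$ is compact, they remain independent for all $\tau$ when $\epsilon$ is small. Let $M$ be the projection of $E_{|\tau|}$ onto the line orthogonal to them. It is smooth in $(\epsilon,\tau)$, and it converges uniformly to $E_{|\tau|}\ne0$ as $\epsilon\to0$. For $\epsilon>0$, replacing $\Xi$ by $z_{N-1}z_{N-1}^T$ leaves the span unchanged. Any sufficiently small $\epsilon>0$ now works. □

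**Lemma 2.4.** *Let $d\ge4$, and let $C$ be a symmetric matrix whose quadratic form on $w^\perp$ is neither positive definite nor negative definite. There are admissible pairs arbitrarily close to $(C,ww^T)$.*

*Proof.* Perturb $C$ to a nonsingular $E_0$ whose form on $w^\perp$ is nonsingular and indefinite. Take an $E_0$-orthogonal basis $q_1,\dots,q_d$ with $q_2,\dots,q_d\in w^\perp$ and $w^Tq_1=1$. In this basis the forms are

$$ww^T=\operatorname{diag}(1,0,\dots,0),\qquad E_0=\operatorname{diag}(\mu_1,\dots,\mu_d).$$

All $\mu_i$ are nonzero, and both signs occur among $\mu_2,\dots,\mu_d$.

Choose $\nu_2,\dots,\nu_d>0$ with distinct ratios $\nu_i/\mu_i$. Let $E_1=\operatorname{diag}(1,-\delta\nu_2,\dots,-\delta\nu_d)$ for small $\delta>0$. The $d$ ratios of corresponding entries of $E_1$ and $E_0$ are distinct. Every nontrivial combination therefore has rank at least $d-1\ge3$.

A vector $x$ is orthogonal to both diagonals when

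$$x_1=\delta\sum_{i\ge2}\nu_ix_i,\qquad\sum_{i\ge2}(\mu_i+\delta\mu_1\nu_i)x_i=0.$$

The last equation has coefficients of both signs, so a positive solution exists. □

For symmetric $C$ with $A^*+C\succ0$, define the concave function

$$\Gamma(C)=\log\det(A^*+C)-\log\det A^*-\langle C,B_0\rangle.$$

If $B\succ0$ and $B-B_0\perp C$, expanding the definitions gives

$$f(B)-\Gamma(C)=D_{\ell d}(A^*+C,B^{-1})\ge0.\tag{2.3}$$

**Lemma 2.5.** *Let $d$ and $C$ be as in Lemma 2.4, with $A^*+C\succ0$ and $\ell=\Gamma(C)>0$. Every $m$-replay learner with $m\le N-2$ has worst-case loss at least $s^2W(\ell)$.*

*Proof.* We may assume that the worst-case loss is finite. Fix $0<\gamma<\ell/2$. By Lemmas 2.3 and 2.4, we can choose curves and a map $M$ with

$$\Gamma(M(0))\ge\ell-\gamma,\qquad\|M(\tau)-ww^T\|\le\gamma\quad\text{whenever }|\tau|=1.$$

*The sequence.* Fix a large $n$. We run epochs $k=0,\dots,n$, starting from $\tau^0=0$. Let $X_k$ be the learner's inverse matrix at the start of epoch $k$. Put $M_k=M(\tau^k)$ and $Z_k=\{z_j(\tau^k_j)\}_j$, and let $\hat X_k$ minimize $f$ on $X_k+M_k^\perp$.

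Inductively, the buffer is contained in $Z_k$. By Lemma 2.2 we can end the epoch with

$$\|X_{k+1}-\hat X_k\|\le\frac1n,\qquad f(\hat X_k)\le f(X_{k+1})\le f(\hat X_k)+\frac1{n+1}.$$

The set $Z_k$ has $N-1$ elements, so some $z_j(\tau_j^k)$ is now absent from the buffer. If $k<n$, obtain $\tau^{k+1}$ by adding $1/n$ to that coordinate. The other vectors do not move, so the buffer is contained in $Z_{k+1}$. At the end, $|\tau^n|=1$.

*Little divergence is lost.* All $X_k$ and $\hat X_k$ lie in the compact convex set $K=\{f\le D+1\}$. On $K$, inversion is Lipschitz and $f$ is $\sigma$-strongly convex for some $\sigma>0$. The constants below may depend on the instance and the curves, but not on $k$ or $n$.

Optimality gives $\hat X_k^{-1}=A^*+\alpha_kM_k$ for some scalar $\alpha_k$. Since $\|M\|$ is bounded away from zero, $\alpha_k=O(1)$. Since $M$ is Lipschitz,

$$\nabla f(X_{k+1})=-\alpha_kM_{k+1}+O(1/n).$$

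The matrix $Y=\hat X_{k+1}-X_{k+1}$ is orthogonal to $M_{k+1}$. Therefore

$$0\ge f(\hat X_{k+1})-f(X_{k+1})\ge-O(1/n)\|Y\|+\frac\sigma2\|Y\|^2.$$

It follows that $\|Y\|=O(1/n)$, and hence that

$$f(\hat X_{k+1})\ge f(\hat X_k)-O(1/n^2),\qquad\alpha_{k+1}-\alpha_k=O(1/n).\tag{2.4}$$

By (2.3), $f(\hat X_0)\ge\Gamma(M_0)\ge\ell-\gamma$. So $f(\hat X_k)\ge\ell-\gamma-O(1/n)$ for every $k\le n$.

*The sign is preserved.* Equation (2.3) also gives $\Gamma(\alpha_0M_0)=f(\hat X_0)>0$. The concave function $\alpha\mapsto\Gamma(\alpha M_0)$ is zero at $0$ and positive at $1$, so $\alpha_0>0$. For large $n$, every $f(\hat X_k)$ is at least $\ell/2$, which bounds $|\alpha_k|$ away from zero. By (2.4), all $\alpha_k$ are then positive.

*The last constraint.* Let $n\to\infty$ and then $\gamma\to0$, taking convergent subsequences in $K$. We find that the learner can be brought arbitrarily close to a matrix $A^*+\alpha ww^T$ with $\alpha\ge0$ and divergence at least $\ell$. That divergence equals $h(1+\alpha/s)$, so $\alpha\ge s(\Lambda(\ell)-1)$. Presenting $w$ then causes a loss arbitrarily close to $\alpha^2/2\ge s^2W(\ell)$. □

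**Theorem 2.6.** *Let $d\ge4$ and $0\le m\le N-2$. For all $A_0\succ0$ and $0\prec A^*\preceq I$,*

$$s^2W\big((1-2/d)D\big)\le\mathcal L_m\le s^2W(D).$$

*If the form $A_0-A^*$ is neither positive definite nor negative definite on $w^\perp$, then*

$$\mathcal L_m=s^2W(D).$$

*This sign condition holds whenever $A_0-A^*$ has at least two nonnegative and at least two nonpositive eigenvalues.*

*Proof.* The upper bound is Theorem 2.1 with $\eta=\infty$. Assume $D>0$. Under the sign condition, apply Lemma 2.5 to $C=A_0-A^*$, for which $\Gamma(C)=D$. The eigenvalue criterion holds because every two-dimensional subspace meets $w^\perp$ nontrivially.

In general, write $A^*=H^TH$ and $A_0=H^T\operatorname{diag}(a_i)H$, so that $D=\sum_ih(a_i)$. Let $J$ omit two indices with the smallest values of $h(a_i)$. Put $C=H^T\operatorname{diag}((a_i-1)\mathbf 1_{i\in J})H$. Its kernel meets $w^\perp$ nontrivially, and $\Gamma(C)=\sum_{i\in J}h(a_i)\ge(1-2/d)D$. Apply Lemma 2.5 again. □

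For example, take the initialization $A_0=I/d$ used in [8], and let $A^*=I/2$. Then $D\sim d^2/2$. For fixed $\eta$, the worst-case loss of LEGO is $e^{(1+o(1))d^2}$, whereas [8, Theorem 2.5] asserts $O(d^2)$.

The gap in that proof is in [8, Lemma 2.4]. It needs an auxiliary function of the target to be concave on the whole interval between $y_t$ and $\hat y_t$. Concavity is verified only for targets up to the data radius, and $\hat y_t$ can exceed that radius.

The matrices we reach also defeat hashing. Let $A=I+(\lambda-1)ww^T$ with $\lambda\ge1$, and let $x$ be a unit vector. The angle between $A^{1/2}x$ and the nearer of $\pm w$ is at most $1/(|x^Tw|\sqrt\lambda)$. Under the hash functions of [8], the $b$-bit key of $x$ thus equals the key of $w$ or $-w$, except with probability at most $b/(\pi|x^Tw|\sqrt\lambda)$.

## 3 Learning with a Full Buffer

With one more buffer slot, the learner never has to forget. We show that the loss then becomes polynomial in $D$, but not linear.

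### 3.1 Retraining

Let $V_t=\operatorname{span}\{z_iz_i^T:i<t\}$, and let $B_t$ minimize $f$ on $B_0+V_t$. This is the unique positive definite matrix in that affine space whose inverse satisfies all past constraints, so it is determined by the data. It is the offline ITML solution [5] with equality constraints.

The learner only needs to store a basis of $V_t$. Once $\dim V_t=N$, it has found $A^*$ and stops updating. Retraining is therefore an $(N-1)$-replay learner.

### 3.2 Analysis

**Lemma 3.1.** *If $A_0\preceq I$, retraining has worst-case loss at most $2D(D+1)^2/h(2D+3)$.*

*Proof.* Since $A_t-A^*\perp V_t$ and $B_t-B_0\in V_t$, expanding the divergences gives $D=f(B_t)+D_{\ell d}(A_t,A_0)$. The largest eigenvalue $\rho$ of $A_tB_0$ thus satisfies $\rho/2-1\le\rho-1-\log\rho\le D$. Hence $A_t\preceq(2D+2)I$. Each loss is therefore at most $2(D+1)^2=W(\delta^*)$, where $\delta^*=h(2D+3)$.

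Let $\delta_t=f(B_t)-f(B_{t+1})$. Since $B(y_t)\in B_0+V_{t+1}$, equation (2.1) gives $\delta_t\ge h(\hat y_t/y_t)$. Also $\frac12(r-1)^2\le W(h(r))$ for all $r>0$, because $h(1-x)\ge h(1+x)$ for $0\le x<1$. As $y_t\le1$, the loss at step $t$ is at most

$$W(\min\{\delta_t,\delta^*\})\le\delta_tW(\delta^*)/\delta^*,$$

by convexity. Finally, $\sum_t\delta_t\le D$. □

For the lower bound, let $d$ be large and put $k=\lfloor d/(10\log d)\rfloor$. Consider the instance

$$A^*=I,\qquad B_0=\operatorname{diag}(b_i),\qquad b_i=\begin{cases}1+(i-1)/k,&i\le k,\\4,&i>k.\end{cases}\tag{3.1}$$

Here $I/4\preceq A_0\preceq I$ and $D=\Theta(d)$. We make the learner fit the trace, which it does by overloading one coordinate. When that coordinate is corrected, the excess moves to the next one.

**Lemma 3.2.** *On instance (3.1), every replay learner has worst-case loss at least $kd^2/32$, even with an unlimited buffer.*

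*Proof.* Assume that the worst-case loss is finite. For $j=1,\dots,k$, let

$$Z_j=\{\pm1/\sqrt d\}^d\cup\{e_1,\dots,e_{j-1}\},\qquad U_j=\operatorname{span}\{zz^T:z\in Z_j\}.$$

Averaging over the sign vectors shows that $I\in U_j$. In stage $j$, apply Lemma 2.2 to $Z_j$ and then present $e_j$. All vectors presented before this $e_j$ belong to $Z_j$, so the learner approaches the minimizer of $f$ on $B_0+U_j$.

The inverse of that minimizer is $\operatorname{diag}(a_i)$, where

$$a_i=1\quad(i<j),\qquad a_i=\frac1{b_i-\xi}\quad(i\ge j),$$

and $\xi<b_j$ is the unique value with $\sum_{i\ge j}a_i=d-j+1$. Indeed, this matrix satisfies every constraint in $Z_j$, and its inverse lies in $B_0+U_j$.

Since $\xi<b_j<2$, we have $a_i\le k/(i-j)$ for $j<i\le k$, and $a_i\le1/2$ for $i>k$. Thus

$$a_j-1\ge(d-k)-k(1+\log k)-\frac{d-k}2\ge\frac d4.$$

Each of the $k$ stages therefore ends with a loss of at least $d^2/32$, up to an arbitrarily small error. □

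**Theorem 3.3.** *Let $m\ge N-1$. Uniformly over all dimensions and all positive definite $A_0,A^*\preceq I$, we have $\mathcal L_m=O(D^3/\log D)$ for $D\ge2$. On the instances (3.1),*

$$\mathcal L_m=\Theta(D^3/\log D),\qquad\text{while}\qquad\mathcal L_0=\dots=\mathcal L_{N-2}=W(D).$$

*Proof.* The bounds for $m\ge N-1$ are Lemmas 3.1 and 3.2. For the last claim, apply Theorem 2.6 with $w=e_2$, noting that $e_1^T(A_0-A^*)e_1=0$. □

## 4 Rescaling and Finite Horizons

A natural way to control the eigenvalues is to normalize the matrix after each update. Call a deterministic learner *rescaling* if $B_{t+1}\succ0$ is an arbitrary linear combination of $B_t$ and $z_tz_t^T$.

This class contains every rule $A_{t+1}=\Phi_t(A_t,z_t,y_t)$ that commutes with invertible linear changes of coordinates. To see this, choose coordinates with $A_t=I$. The output is then invariant under all orthogonal maps fixing $z_t$, so it and its inverse are combinations of $I$ and $z_tz_t^T$.

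Let $A^*=I$ and $d\ge2$. For $B\succ0$, let $b_1\le\dots\le b_d$ be its eigenvalues, with orthonormal eigenvectors $v_i$ and mean $\bar b$. Put $\beta_i=b_i/\bar b$, and define the scale-invariant potential

$$F(B)=d\log\bar b-\log\det B+\log b_d-\log b_1.$$

For a probability vector $p$, let $z(p)$ be the unit vector proportional to $\sum_i\sqrt{p_ib_i}\,v_i$. Set $g_1=\beta_1-2$, $g_d=\beta_d$, and $g_i=\beta_i-1$ otherwise. Call $p$ *neutral* if $\sum_ip_ig_i=0$. For neutral $p$, the prediction on $z(p)$ is

$$\hat y(p)=\frac1{\bar b\sum_ip_i\beta_i}=\frac1{\bar b\,(1+p_1-p_d)}.\tag{4.1}$$

**Lemma 4.1.** *If $p$ is neutral, no rescaling update on $z(p)$ decreases $F$.*

*Proof.* Let $x=\sum_i\sqrt{p_i}\,v_i$. Up to a positive factor, the new matrix is $B'=B^{1/2}(I+(e^\theta-1)xx^T)B^{1/2}$ for some real $\theta$. Its inverse is $B^{-1/2}(I+(e^{-\theta}-1)xx^T)B^{-1/2}$.

Bound the largest eigenvalues of $B'$ and of its inverse from below by testing on $v_d$ and $v_1$, respectively. Use $1+q(e^\theta-1)\ge e^{q\theta}$ for $q\in[0,1]$. The four terms of $F$ then change by at least $\theta\sum_ip_i\beta_i$, $-\theta$, $\theta p_d$ and $-\theta p_1$. These sum to $\theta\sum_ip_ig_i=0$. □

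**Lemma 4.2.** *If $|\hat y(p)-1|\le1/50$ for every neutral $p$, then*

$$F(B)\le2\log\lambda_{\max}(B^{-1})+d/100+5/4.$$

*Proof.* The uniform vector is neutral, so $|1/\bar b-1|\le1/50$. By (4.1), every neutral $p$ then has $|p_1-p_d|\le2/49$.

Note that $-2<g_1\le-1$ and $g_d\ge1$. The neutral vector supported on $\{1,d\}$ has $p_1-p_d=(g_d-|g_1|)/(g_d+|g_1|)$. Hence $\beta_d=g_d\le\frac{51}{47}|g_1|<2.18$.

For $1<i<d$ with $g_i\neq0$, choose $l\in\{1,d\}$ so that $g_l$ and $g_i$ have opposite signs. The neutral vector supported on $\{i,l\}$ has $p_l=|g_i|/(|g_i|+|g_l|)\le2/49$. Thus $|\beta_i-1|<0.1$, and so $\beta_i-1-\log\beta_i\le1/100$ for all $1<i<d$. Since $\sum_i\beta_i=d$,

$$F(B)=\sum_i(\beta_i-1-\log\beta_i)+\log\frac{\beta_d}{\beta_1}\le-2\log\beta_1+1.18+\frac d{100}.$$

Finally, $\lambda_{\max}(B^{-1})=1/(\bar b\beta_1)\ge0.98/\beta_1$. □

**Theorem 4.3.** *Let $d$ be even and $A^*=I$, and let $A_0$ have eigenvalues $1$ and $1/4$, each with multiplicity $d/2$. For every rescaling learner and every $T$, some noiseless sequence of at most $T$ unit vectors causes loss at least*

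$$\min\Big\{\frac T{5000},\ \frac12\big(e^{d/10}-1\big)^2\Big\}.$$

*Proof.* While some neutral $p$ has absolute error above $1/50$, present $z(p)$. Each such step costs at least $1/5000$. By Lemma 4.1, the potential stays at least $F(B_0)=d\log(5/4)+\log4$. If no such $p$ exists at some step, Lemma 4.2 gives $\lambda_{\max}(A_t)\ge e^{d/10}$. Present the corresponding eigenvector. □

For LEGO with fixed $\eta$, the exponential loss arrives after only $O(d)$ steps. Consider a step with absolute error above $1/50$. If $|\bar y-1|\ge1/100$, then $f$ drops by at least $\eta/10^4$, by the proof of Theorem 2.1. Otherwise it drops by an absolute constant, by (2.1). Since $D=O(d)$, there are $O(d)$ such steps.

For comparison, we record what the standard projection step achieves.

**Proposition 4.4.** *Let $A_0,A^*\preceq I$. After each LEGO update, replace any eigenvalue above $1$ by $1$. At most one eigenvalue changes per step, and the noiseless loss is at most $(1+1/(2\eta))D$.*

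*Proof.* The first claim follows from interlacing. Capping an eigenvalue $\lambda>1$ with unit eigenvector $v$ changes $f$ by $(1-1/\lambda)v^TA^*v-\log\lambda\le0$. All predictions and targets are now at most $1$, so $u\le1$ in (2.2). Sum over $t$. □

Clipping only the prediction at $1$ gives the same bound, by stopping the integral in (2.2) at $1$. However, clipped predictions are not Mahalanobis distances, and clipping does not change the matrix used for search.

**Conclusions:** For LogDet updates along the data, the best noiseless guarantee is exponential in $D$ until the buffer holds $N-1$ constraints, provided $d\ge4$. From that point on its worst-case order is $D^3/\log D$. A linear bound for the learned metric requires leaving the span of the constraints, and one eigenvector per step suffices. Our lower bounds use adversarial sequences, so they do not conflict with the experiments in [8]. We have not bounded the length of the sequences in Theorem 2.6, and the optimal loss as a joint function of buffer size and horizon remains open.

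## References

[1] Y. Aharonov and M. Vardi. Meaning of an Individual "Feynman Path". *Phys. Rev. D*, 21, 1980.

[2] A. Bellet, A. Habrard, and M. Sebban. A Survey on Metric Learning for Feature Vectors and Structured Data. arXiv:1306.6709, 2013.

[3] J. Borwein and A. Lewis. Partially-Finite Programming in $L_1$ and the Existence of Maximum Entropy Estimates. *SIAM J. Optim.*, 3, 1993.

[4] Y. Censor and S. Zenios. *Parallel Optimization: Theory, Algorithms, and Applications*. Oxford University Press, 1997.

[5] J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-Theoretic Metric Learning. In *ICML*, 2007.

[6] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How Catastrophic Can Catastrophic Forgetting Be in Linear Regression? In *COLT*, 2022.

[7] P. Jain, B. Kulis, and I. Dhillon. Online Linear Regression using Burg Entropy. Technical Report TR-07-08, University of Texas at Austin, 2007.

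[8] P. Jain, B. Kulis, I. Dhillon, and K. Grauman. Online Metric Learning and Fast Similarity Search. In *NIPS*, 2008. Statement numbers refer to the version with full proofs.

[9] J. Kivinen, M. Warmuth, and P. Auer. The Perceptron Algorithm versus Winnow: Linear versus Logarithmic Mistake Bounds when Few Input Variables Are Relevant. *Artificial Intelligence*, 97, 1997.

[10] B. Kulis and P. Bartlett. Implicit Online Learning. In *ICML*, 2010.

[11] K. Moridomi, K. Hatano, and E. Takimoto. Online Linear Optimization with the Log-Determinant Regularizer. arXiv:1710.10002, 2017.

[12] S. Shalev-Shwartz, Y. Singer, and A. Ng. Online and Batch Learning of Pseudo-metrics. In *ICML*, 2004.

[13] M. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise Misleads Rotation Invariant Algorithms on Sparse Targets. arXiv:2403.02697, 2024.

[14] M. Warmuth and S. V. N. Vishwanathan. Leaving the Span. In *COLT*, 2005.
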